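# A SHORT PROOF OF RELIABILITY FOR AN A POSTERIORI ERROR ESTIMATOR IN STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the error estimator of Rösch, Siebert and Steinig is reliable, for both non-discretised and piecewise constant controls. The setting is theirs: distributed control of the Poisson equation in two or three dimensions, a state bound with square integrable Laplacian, and a Slater point within the control bounds. As in their proof, data-dependent constants multiply the non-negative terms of the estimator. Our argument needs neither Lagrange multipliers for the continuous problems nor the optimal value function. It also removes one term from the estimator and improves the order of the regularisation term.

## 1. Introduction

Optimal control problems with partial differential equations are expensive to solve, particularly when the state has to respect a pointwise bound. Adaptive finite element methods lower the cost by repeating the cycle

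$$\text{SOLVE} \rightarrow \text{ESTIMATE} \rightarrow \text{MARK} \rightarrow \text{REFINE}.$$

This paper concerns the second step. An estimator is called *reliable* if it bounds the error from above, with constants that depend only on the data.

For control constraints such estimators are well understood, see e.g. [7]. State constraints are harder because their Lagrange multiplier is in general only a measure [2]. Goal-oriented estimators for this case were developed e.g. in [1]. Rösch and Wachsmuth [12] obtained a reliable bound for an unregularised discretisation, which requires maximum norm estimators for the state equation.

In practice one solves a regularised problem, for instance by the Moreau-Yosida [3] or the virtual control approach [9]. Rösch, Siebert and Steinig [11] constructed an estimator that covers regularisation and discretisation and contains only $L_2$- and $H^1$-quantities.

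Their proof, the only one known to us, compares the discrete solution with the optimality system of a second, continuous regularised problem. It uses:

- the existence of multipliers for that problem, a uniform $L_1$-bound for them from [6], and interpolated $L_p$-bounds;
- an a priori $H^1$-estimate for the constraint violation;
- continuity and differentiability of the optimal value function from [14];
- a harmonic extension and the theory of elliptic equations with $L_1$-data [13].

We need none of these. The discrete solution is compared directly with the true one. The Slater condition shows that an infeasible control can lower the objective by at most a multiple of its maximal constraint violation. The weak maximum principle bounds this maximum by integral norms, with a free length scale $r$. Three choices of $r$ give the two arguments of the minimum in the estimator and the bound on the virtual control. What remains is an elementary computation in $L_2$.

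The individual ideas have precedents. Convex combinations with a Slater point are a standard tool, compare [8, 10, 12]. Regularisation errors were estimated through the maximal violation in [3, 4, 8], using regularity of the state. Lemma 4.1 is a one-sided variant of the bounds of Xie [15], who used the Helmholtz operator to obtain pointwise estimates on arbitrary domains. The computation in Lemma 5.1 and the use of a non-negative projection in Lemma 5.2 come from [11, Lemmas 5.1 and 5.2]; compare also [7]. Our contribution is to show that these tools suffice.

Section 2 fixes the setting and Section 3 states the two reliability theorems. Sections 4 and 5 contain the complete proof. Section 6, which the proof does not use, shows by an example why the position of the constants matters.

## 2. Problem Setting: Continuous and Discrete Problem

**2.1. The Continuous Problem.** Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polygonal or polyhedral domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\Omega)$, $\|\cdot\|_q$ for the $L_q$-norm, and $t^\pm=\max(\pm t,0)$. The constant $C_F$ is that of Friedrichs' inequality $\|y\|\le C_F|y|_{H^1}$ on $H^1_0(\Omega)$.

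The data are $\nu>0$, $y_d\in L_2(\Omega)$, possibly infinite control bounds $a\le b$, and

$$y_c\in H^1(\Omega)\cap C(\bar\Omega),\qquad \Delta y_c\in L_2(\Omega),\qquad y_c|_{\partial\Omega}<0 .$$

Let $Su\in H^1_0(\Omega)$ be the weak solution of $-\Delta y=u$. The operator $S$ is self-adjoint on $L_2(\Omega)$, and $\|S\|$ is its norm on that space. With

$$f(u):=\frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2,\qquad \mathcal U:=\{u\in L_2(\Omega): a\le u\le b\},$$

the control problem is

$$(P)\qquad \min f(u)\quad\text{s.t.}\quad u\in\mathcal U,\quad Su\ge y_c .$$

We assume that it has a feasible point. By strong convexity it has a unique solution $\bar u$. We put $\bar y=S\bar u$ and $f'(u)=S(Su-y_d)+\nu u$. Then

$$(f'(\bar u),u-\bar u)\ge0\qquad\text{for all feasible }u. \tag{2.1}$$

For $\varepsilon>0$ the regularised problem is

$$(P^\varepsilon)\qquad \min f(u)+\frac1{2\varepsilon}\|v\|^2\quad\text{s.t.}\quad u\in\mathcal U,\quad v\in L_2(\Omega),\quad Su+\varepsilon v\ge y_c ,$$

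with unique solution $(\bar u^\varepsilon,\bar v^\varepsilon)$.

Finally, for $p\in L_2(\Omega)$ let $\Pi(p):=\max(a,\min(b,-p/\nu))$. This is the unique element of $\mathcal U$ with

$$(p+\nu\Pi(p),\Pi(p)-u)\le0\qquad\forall u\in\mathcal U. \tag{2.2}$$

**2.2. Discrete Regularised Problem.** Let $\mathcal T_k$ be a conforming simplicial triangulation of $\Omega$. We use the following spaces:

- $\mathbb Y_k\subset H^1_0(\Omega)$ consists of the continuous piecewise linear functions with zero boundary values;
- $\mathbb V_k$ is either $\mathbb Y_k$ or the space of discontinuous piecewise linear functions;
- $\mathbb U_k$ is either $L_2(\Omega)$ (**variational discretisation** [5]) or the space of piecewise constants (**full discretisation**).

Let $S_k:L_2(\Omega)\to\mathbb Y_k$ be the Galerkin approximation of $S$, which is again self-adjoint. Let $I_ky_c$ be the Lagrange interpolant of $y_c$. The discrete problem is

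$$(P^\varepsilon_k)\qquad\begin{cases}\min\ \frac12\|S_kU-y_d\|^2+\frac\nu2\|U\|^2+\frac1{2\varepsilon}\|V\|^2\\ \text{s.t.}\quad U\in\mathcal U\cap\mathbb U_k,\quad V\in\mathbb V_k,\quad S_kU+\varepsilon V\ge I_ky_c .\end{cases}$$

From now on $(U,V)$ denotes its unique solution, with the indices $k$ and $\varepsilon$ suppressed. The discrete state, multiplier and adjoint state are

$$Y:=S_kU,\qquad \Theta:=\varepsilon^{-2}V,\qquad P:=S_k(Y-y_d-\Theta).$$

We need two consequences of optimality. Let $\psi_k$ be the smallest function in $\mathbb V_k$ lying above $I_ky_c$. For discontinuous $\mathbb V_k$ this is $I_ky_c$ itself. For $\mathbb V_k=\mathbb Y_k$ it is obtained by setting the boundary nodal values of $I_ky_c$ to zero.

In the variables $U$ and $Z=S_kU+\varepsilon V\in\mathbb V_k$, the constraints decouple into $U\in\mathcal U\cap\mathbb U_k$ and $Z\ge\psi_k$. The partial derivatives of the objective at the solution are represented by $P+\nu U$ and $\Theta$. Varying $Z$ along the ray $\psi_k+t(Z-\psi_k)$, $t\ge0$, gives $(\Theta,Z-\psi_k)=0$, that is

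$$(\Theta,Y-\psi_k)=-\frac1\varepsilon\|V\|^2. \tag{2.3}$$

Varying $U$ and comparing with (2.2) gives

$$U=\Pi(P)\qquad\text{if }\mathbb U_k=L_2(\Omega). \tag{2.4}$$

## 3. Statement of the Main Results

**Assumption 3.1** (Slater condition). *There are $u_s\in\mathcal U$ and $\tau>0$ with $Su_s\ge y_c+\tau$ a.e. in $\Omega$.*

Throughout we fix $2\le p'<\infty$ if $d=2$ and $2\le p'\le6$ if $d=3$, and we set

$$\gamma:=\frac{3(4-d)}{4+d}=\begin{cases}1,&d=2,\\ 3/7,&d=3.\end{cases}$$

Three constants occur below. The embedding constant $c(p')$ depends only on $\Omega$ and $p'$. The constant $C_0$ depends only on the data, and $s(\tau)$ only on the data, $u_s$ and $\tau$. None of them depends on $\varepsilon$, $N$ or $\mathcal T_k$.

**Definition 3.2** (components of the estimator). *Let $P_k^{0+}$ be the $L_2$-projection onto the non-negative piecewise constant functions. For $N\in\mathbb N$ we set*

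$$\begin{aligned}
\eta_y&:=\|(S-S_k)U\|, & \eta_p&:=\|(S-S_k)(Y-y_d-\Theta)\|,\\
\eta_u&:=\|U-\Pi(P)\|, & \eta_\Theta&:=\|\Theta-P_k^{0+}\Theta\|,
\end{aligned}$$

*and*

$$\begin{aligned}
\eta_1&:=|(S-S_k)U|_{H^1}+\eta_u+\|y_c-I_ky_c\|_{H^1}+|(Y-I_ky_c)^-|_{H^1},\\
\eta_c&:=\min\Big\{\|(\Pi(P)+\Delta y_c)^-\|,\ c(p')\,\varepsilon^{-3N/p'}\eta_1\Big\}.
\end{aligned}$$

The terms containing $S-S_k$ are errors of linear Poisson problems with known right hand sides, so any reliable estimator for such problems bounds them.

**Theorem 3.3** (variational discretisation). *Let Assumption 3.1 hold and let $\mathbb U_k=L_2(\Omega)$. Then for all $\varepsilon>0$ and $N\in\mathbb N$,*

$$\|U-\bar u\|^2+\frac4{\nu\varepsilon^N}\|\bar v^{\varepsilon^N}\|^2\le\frac1\nu s(\tau)\varepsilon^{\gamma N}+\mathcal E_r^2+\mathcal E_s, \tag{3.1}$$

*where*

$$\begin{aligned}
\mathcal E_r^2&=\frac1\nu\eta_y^2+\frac2{\nu^2}\eta_p^2-\frac4{\nu\varepsilon}\|V\|^2+\frac4\nu(\Theta,I_ky_c-y_c),\\
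\mathcal E_s&=\frac4\nu\Big(\|Y-y_d\|\,\eta_y+\|U\|\,\eta_p+C_0\eta_\Theta+s(\tau)\eta_c\Big).
\end{aligned}$$

**Theorem 3.4** (full discretisation). *Let Assumption 3.1 hold and let $\mathbb U_k$ consist of the piecewise constant functions. Then for all $\varepsilon>0$ and $N\in\mathbb N$,*

$$\|U-\bar u\|^2+\frac8{\nu\varepsilon^N}\|\bar v^{\varepsilon^N}\|^2\le\frac2\nu s(\tau)\varepsilon^{\gamma N}+\mathcal E_r^2+\mathcal E_s, \tag{3.2}$$

*where*

$$\begin{aligned}
\mathcal E_r^2&=\frac4\nu\eta_y^2+\frac{2\nu+4\|S\|^2}\nu\eta_u^2+\frac4{\nu^2}\eta_p^2\\
&\qquad+\frac8\nu(U-\Pi(P),P)-\frac8{\nu\varepsilon}\|V\|^2+\frac8\nu(\Theta,I_ky_c-y_c),\\
\mathcal E_s&=\frac8\nu\Big(\|Y-y_d\|\big(\eta_y+\|S\|\eta_u\big)+\|\Pi(P)\|\,\eta_p+C_0\eta_\Theta+s(\tau)\eta_c\Big).
\end{aligned}$$

These are Theorems 3.4 and 3.5 of [11], with three improvements. The term of [11] containing $\|P_k^{0+}\Theta\|\varepsilon^{N(3/2+\gamma)}$ is absent. The exponent $\gamma$ exceeds the values $1-4/p'$ for $d=2$ and $1/3$ for $d=3$ obtained there. Finally, the range of $p'$ is larger.

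**Remark 3.5** (conventions). Our formulation differs from the wording of [11] in three places.

1. *Constants.* The bounds in [11] are written with $\lesssim$, although $\mathcal E_r^2$ contains terms that can be negative. In the proof there, the hidden constants arise in front of non-negative terms, e.g. in [11, (5.15) and (5.29)]. We display them in those places. Section 6 shows that they cannot in general be replaced by one factor in front of the whole sum.

2. *The Slater point.* The usual requirement $u_s\in\mathcal U$ is not printed in [11, Assumption 3.1], but the multiplier bound [11, (4.3)] relies on it. Without it the assumption would always hold, with $u_s=-\Delta y_c$.

3. *Normalisation.* The weight $\frac1{2\varepsilon}$ is the one that produces the optimality systems of [11]. With the weight $\frac1\varepsilon$ printed in the objectives there, the multiplier is $2\varepsilon^{-2}V$ and the right hand side of (2.3) doubles. Our proofs cover this case too, since they use only "$\le$" in (2.3) and the first inequality in (4.5). Also, [11, (3.6)] prints $-\frac8\nu\|V\|^2$. The proof there gives our term $-\frac8{\nu\varepsilon}\|V\|^2$, which is at least as sharp for $\varepsilon\le1$.

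The proof is organised around the quantity

$$D(u):=(f'(\bar u),\bar u-u),\qquad u\in\mathcal U.$$

By (2.1) it is non-positive for feasible $u$. In Section 4 we bound it for all $u\in\mathcal U$ and apply the bound to $u=\bar u^{\varepsilon^N}$. In Section 5 we apply it to $u=\Pi(P)$.

## 4. Estimating $D(u)$ and $\|\bar v^{\varepsilon^N}\|$

We proceed in three steps:

1. Bound the maximal constraint violation by integral norms (Lemma 4.1).
2. Deduce two bounds for $D(u)$ from the Slater condition (Lemma 4.2).
3. Deduce the regularisation error (Corollary 4.3).

For $u\in L_2(\Omega)$ we put

$$z(u):=(y_c-Su)^+,\qquad g(u):=(u+\Delta y_c)^- .$$

Since $y_c<0$ on $\partial\Omega$, we have $z(u)\in H^1_0(\Omega)$. Moreover,

$$-\Delta(y_c-Su)=-(u+\Delta y_c)\le g(u). \tag{4.1}$$

**Lemma 4.1** (maximal violation). *For all $u\in L_2(\Omega)$, $r>0$ and $2\le q<\infty$,*

$$\|z(u)\|_\infty\le r^{-d/q}\|z(u)\|_q+r^{2-d/2}\|g(u)\|.$$

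*Proof.* The fundamental solution of $1-\Delta$ on $\mathbb R^d$,

$$K(x)=\int_0^\infty(4\pi t)^{-d/2}\exp\Big(-t-\frac{|x|^2}{4t}\Big)\,dt,$$

is positive and has Fourier transform $(1+|\xi|^2)^{-1}$. Hence $\|K\|_1=1$. By Plancherel's theorem, $\|K\|_2^2$ equals $\frac1{4\pi}$ for $d=2$ and $\frac1{8\pi}$ for $d=3$. Hölder's inequality gives $\|K\|_s\le1$ for $1\le s\le2$. Thus $K_r:=r^{-d}K(\cdot/r)$ satisfies $\|K_r\|_{q/(q-1)}\le r^{-d/q}$ for every $q\ge2$.

Write $e=y_c-Su$, and extend $z=z(u)$ and $g=g(u)$ by zero. The function $\phi:=K_r*(z+r^2g)\in H^2(\mathbb R^d)$ is non-negative, and by (4.1)

$$(1-r^2\Delta)\phi=z+r^2g\ge(1-r^2\Delta)e\qquad\text{in }\Omega .$$

The function $\zeta=(e-\phi)^+\in H^1(\Omega)$ lies between $0$ and $z$, so it belongs to $H^1_0(\Omega)$. Testing with it gives $\|\zeta\|^2+r^2\|\nabla\zeta\|^2\le0$. Therefore $z\le\phi$. By Hölder's inequality, $\phi\le r^{-d/q}\|z\|_q+r^2r^{-d/2}\|g\|$. □

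The next lemma uses the constants

$$M:=\frac{f(u_s)}\tau,\qquad B:=M\|\bar u+\Delta y_c\|+\frac{M^2+\|f'(\bar u)\|^2}\nu .$$

Since $\frac\nu2\|\bar u\|^2\le f(u_s)$, the constant $B$ can be bounded without knowing $\bar u$.

**Lemma 4.2** (estimates for $D(u)$). *Let Assumption 3.1 hold. For all $u\in\mathcal U$, $r>0$ and $2\le q<\infty$,*

$$D(u)\le M(1+C_F^2)\|g(u)\|, \tag{4.2}$$

$$D(u)\le\frac\nu4\|u-\bar u\|^2+Mr^{-d/q}\|z(u)\|_q+B\min(1,r)^{2-d/2}. \tag{4.3}$$

*Proof.* Let $m=\|z(u)\|_\infty$, which is finite by Lemma 4.1. Since $Su\ge y_c-m$ and $Su_s\ge y_c+\tau$, the control $(\tau u+mu_s)/(\tau+m)$ is feasible. We insert it in (2.1) and use that $f$ is convex and non-negative:

$$\tau D(u)\le m\,(f'(\bar u),u_s-\bar u)\le m\,f(u_s).$$

Lemma 4.1 now gives

$$D(u)\le Mr^{-d/q}\|z(u)\|_q+Mr^{2-d/2}\|g(u)\|. \tag{4.4}$$

Testing (4.1) with $z(u)$ yields $|z(u)|_{H^1}^2\le\|g(u)\|\,\|z(u)\|$, and hence $\|z(u)\|\le C_F^2\|g(u)\|$. So (4.2) follows from (4.4) with $r=1$ and $q=2$.

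For $r\le1$ we put $t=r^{2-d/2}\le1$. Then (4.3) follows from (4.4) and

$$Mt\|g(u)\|\le Mt\|\bar u+\Delta y_c\|+Mt\|u-\bar u\|\le Bt+\frac\nu4\|u-\bar u\|^2 .$$

For $r>1$ it follows from Young's inequality $D(u)\le\frac\nu4\|u-\bar u\|^2+\frac1\nu\|f'(\bar u)\|^2$. □

**Corollary 4.3** (regularisation error). *Let Assumption 3.1 hold. For every $\delta>0$,*

$$\nu\|\bar u^\delta-\bar u\|^2+\frac1\delta\|\bar v^\delta\|^2\le4(M^2+B)\,\delta^\gamma .$$

*Proof.* Write $(u,v)=(\bar u^\delta,\bar v^\delta)$. The pair $(\bar u,0)$ is feasible for $(P^\delta)$ and $f$ is strongly convex, so

$$\frac1{2\delta}\|v\|^2\le f(\bar u)-f(u)\le D(u)-\frac\nu2\|u-\bar u\|^2. \tag{4.5}$$

The constraint of $(P^\delta)$ implies $z(u)\le\delta|v|$. Hence (4.3) with $q=2$ gives

$$\begin{aligned}\frac\nu4\|u-\bar u\|^2+\frac1{2\delta}\|v\|^2&\le Mr^{-d/2}\delta\|v\|+Br^{2-d/2}\\&\le\frac1{4\delta}\|v\|^2+M^2\delta^3r^{-d}+Br^{2-d/2}.\end{aligned}$$

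For $r=\delta^{6/(4+d)}$ both $\delta^3r^{-d}$ and $r^{2-d/2}$ equal $\delta^\gamma$. □

## 5. Estimating $\|\Pi(P)-\bar u\|$

In this section Assumption 3.1 holds and $\mathbb U_k$ is either of the two control spaces. We write

$$w:=\Pi(P),\qquad\rho:=Sw-Y,\qquad\sigma:=S(Y-y_d-\Theta)-P,$$

so that

$$\|\sigma\|=\eta_p,\qquad\|\rho\|\le\eta_y+\|S\|\eta_u. \tag{5.1}$$

Lemma 5.1 bounds the error by estimator terms and two remainders, $(\Theta,Y-\bar y)$ and $D(w)$. Lemmas 5.2 and 5.3 treat these in turn.

**Lemma 5.1** (basic error bound). *We have*

$$\begin{aligned}\frac\nu2\|w-\bar u\|^2\le{}&\frac14\|\rho\|^2+\frac1{2\nu}\eta_p^2+\|Y-y_d\|\,\|\rho\|+\|w\|\,\eta_p+(U-w,P)\\&+(\Theta,Y-\bar y)+D(w).\end{aligned}$$

*Proof.* Let $h=w-\bar u$. By the definitions of $\rho$ and $\sigma$,

$$f'(w)=(P+\nu w)+\sigma+S\rho+S\Theta .$$

Since $(P+\nu w,h)\le0$ by (2.2), we obtain

$$\nu\|h\|^2+\|Sh\|^2=(f'(w)-f'(\bar u),h)\le(\sigma,h)+(\rho,Sh)+(\Theta,Sh)+D(w).$$

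Young's inequality gives $(\sigma,h)\le\frac1{2\nu}\eta_p^2+\frac\nu2\|h\|^2$ and $(\rho,Sh)\le\frac14\|\rho\|^2+\|Sh\|^2$.

It remains to treat $(\Theta,Sh)=(\Theta,\rho)+(\Theta,Y-\bar y)$. As $S$ and $S_k$ are self-adjoint and $\rho=Sw-S_kU$,

$$(Y-y_d-\Theta,\rho)=(P+\sigma,w)-(P,U).$$

Thus $(\Theta,\rho)=(Y-y_d,\rho)-(\sigma,w)+(U-w,P)$, and the Cauchy-Schwarz inequality finishes the proof. □

**Lemma 5.2** (estimate for $(\Theta,Y-\bar y)$). *There is $c_d$, depending only on $d$, such that with $C_0:=\|\bar y-y_c\|+c_d|\Omega|^{1/2}\|y_c\|_\infty$,*

$$(\Theta,Y-\bar y)\le-\frac1\varepsilon\|V\|^2+(\Theta,I_ky_c-y_c)+C_0\eta_\Theta .$$

*Proof.* We split

$$(\Theta,Y-\bar y)=(\Theta,Y-\psi_k)+(\Theta,I_ky_c-y_c)+(\Theta,y_c-\bar y)+(\Theta,\psi_k-I_ky_c).$$

The first term is given by (2.3). For the third, $P_k^{0+}\Theta\ge0$ and $y_c\le\bar y$ imply

$$(\Theta,y_c-\bar y)\le(\Theta-P_k^{0+}\Theta,y_c-\bar y)\le\|\bar y-y_c\|\,\eta_\Theta .$$

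The fourth term vanishes unless $\mathbb V_k=\mathbb Y_k$. In that case $\psi_k-I_ky_c$ is bounded by $\|y_c\|_\infty$ and supported on the elements $T$ with a vertex on $\partial\Omega$. On such an element, $\Theta$ vanishes at that vertex and $P_k^{0+}\Theta$ is constant. Hence

$$\|\Theta\|_{L_\infty(T)}\le2\|\Theta-P_k^{0+}\Theta\|_{L_\infty(T)}.$$

By equivalence of norms for affine functions on the reference simplex, the same inequality holds in $L_2(T)$ with a constant $c_d$ in place of $2$. Summing over these elements bounds the fourth term by $c_d|\Omega|^{1/2}\|y_c\|_\infty\eta_\Theta$. □

**Lemma 5.3** (estimate for $D(w)$). *We have*

$$D(w)\le\frac\nu4\|w-\bar u\|^2+B\varepsilon^{\gamma N}+M(1+C_F^2)\,\eta_c .$$

*Proof.* If the minimum in $\eta_c$ is attained by its first argument, the claim follows from (4.2). For the second argument we note that

$$z(w)\le|y_c-I_ky_c|+(Y-I_ky_c)^-+|(S-S_k)U|+|S(U-w)|.$$

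The last three functions belong to $H_0^1(\Omega)$, and $|S(U-w)|_{H^1}\le C_F\eta_u$. Friedrichs' inequality and the embedding $H^1(\Omega)\hookrightarrow L_{p'}(\Omega)$ therefore give $\|z(w)\|_{p'}\le c(p')\eta_1$. This fixes $c(p')$.

Now we apply (4.3) with $q=p'$ and $r=\varepsilon^{3N/d}$. Then $r^{-d/q}=\varepsilon^{-3N/p'}$. Moreover $\min(1,r)^{2-d/2}\le\varepsilon^{\gamma N}$, because $\frac{3(4-d)}{2d}\ge\gamma$. □

We insert Lemmas 5.2 and 5.3 in Lemma 5.1, subtract $\frac\nu4\|w-\bar u\|^2$ and multiply by $\frac4\nu$. Then we add $\frac4\nu$ times the bound for $\frac1\delta\|\bar v^\delta\|^2$ from Corollary 4.3, with $\delta=\varepsilon^N$. Setting

$$s(\tau):=\max\{16M^2+20B,\ M(1+C_F^2)\},$$

we arrive at

$$\begin{aligned}
\|w-\bar u\|^2+\frac4{\nu\varepsilon^N}\|\bar v^{\varepsilon^N}\|^2\le{}&\frac1\nu s(\tau)\varepsilon^{\gamma N}+\frac1\nu\|\rho\|^2+\frac2{\nu^2}\eta_p^2\\
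&+\frac4\nu\Big((U-w,P)-\frac1\varepsilon\|V\|^2+(\Theta,I_ky_c-y_c)\Big)\\
&+\frac4\nu\Big(\|Y-y_d\|\,\|\rho\|+\|w\|\,\eta_p+C_0\eta_\Theta+s(\tau)\eta_c\Big).
\end{aligned}\tag{5.2}$$

**5.1. Proof of Theorem 3.3.** By (2.4) we have $w=U$, and so $\|\rho\|=\eta_y$. Thus (5.2) is (3.1). □

**5.2. Proof of Theorem 3.4.** We multiply (5.2) by $2$ and use $\|U-\bar u\|^2\le2\eta_u^2+2\|w-\bar u\|^2$. Inserting (5.1) and its consequence $\|\rho\|^2\le2\eta_y^2+2\|S\|^2\eta_u^2$ gives (3.2). □

## 6. An Example Concerning the Constants

We justify Remark 3.5(1) by showing that the right hand side of (3.1) can be negative if $C_0$ is replaced by $1$.

Divide $\Omega=(0,1)^2$ into four triangles by its diagonals. Let $\varphi$ be the hat function of the centre $x_0$, and let $\mathbb V_k=\mathbb Y_k=\operatorname{span}\{\varphi\}$. Choose $a=b=-1$, $\nu=1$, $y_d=0$, $\varepsilon=\frac12$ and, for $0<t<1$,

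$$y_c=S(-1)-\chi_t,\qquad\chi_t(x)=\frac1{200}\,\frac{x_1+t}{(x_1+t)^2+x_2^2}.$$

The function $\chi_t$ is positive and harmonic near $\bar\Omega$, so Assumption 3.1 holds with $u_s=-1$. We have $U=\Pi(P)=-1$ and $\Delta y_c=1$, whence $\eta_c=0$.

A direct computation gives $Y=-\varphi/12$. The classical value $(S1)(x_0)=0.0736\ldots$ and $\chi_t(x_0)\le\frac1{200}$ show that $-\frac1{12}<-0.08<y_c(x_0)<0$. Therefore

$$\Theta=\varepsilon^{-3}\Big(y_c(x_0)+\frac1{12}\Big)\varphi,$$

with a positive coefficient that stays bounded and bounded away from zero as $t\to0$.

Since $\chi_t(x)\le1/(200|x|)$, the product $(\Theta,y_c)$ stays bounded. So do $\|V\|$, $\eta_y$, $\eta_p$ and $\eta_\Theta$. However, all nodal values of $y_c$ are negative and $y_c(0)=-1/(200t)$, so $(\Theta,I_ky_c)\to-\infty$.

With $1$ in place of $C_0$, we can thus fix $t$ such that $\mathcal E_r^2+\mathcal E_s$ is a negative number independent of $N$. The only other terms on the right of (3.1), or of [11, (3.2)], carry a positive power of $\varepsilon^N$ and vanish as $N\to\infty$. The right hand side is then negative for large $N$, and a common positive factor cannot change that.

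## 7. Conclusion & Outlook

Under the Slater condition, reliability of the estimator of [11] follows from one application of the weak maximum principle, one convex combination and a computation in $L_2$. The proof uses neither regularity of the state near the boundary beyond $H^1$ nor shape regularity of the mesh.

We have not addressed efficiency of the estimator or convergence of the adaptive cycle. For other state equations, the main task would be to find a counterpart of Lemma 4.1. Gradient constraints would need a different idea, since the comparison argument does not control derivatives.
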